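# Lossless and High-Accuracy Reductions from Complex to Real $\ell_p$-Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex $\ell_p$-regression problem can be passed to a real solver by replacing each complex residual with $N$ real ones. Known reductions do this by embedding the Euclidean plane in $\ell_p^N$. They are exact only for even integers $p$, and otherwise accuracy $\epsilon$ forces $N$ to grow as a power of $1/\epsilon$. We ask what changes when the real problem may have auxiliary variables. We show that a lossless reduction then exists if and only if $p=2$, or $p$ is a rational number with even numerator that lies outside $[3/2,3]$. Equivalently, these are the $p$ for which the Euclidean plane is isometric to a quotient of a subspace of some $\ell_p^N$. We also show that for every $1\le p\le\infty$, accuracy $\epsilon$ needs only $N=O(\log^6(1/\epsilon))$.

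## 1 Introduction

Given $\mathbf A\in\mathbb C^{n\times d}$ and $\mathbf b\in\mathbb C^n$, the complex $\ell_p$-regression problem is to minimize $\|\mathbf A\mathbf x-\mathbf b\|_p$ over $\mathbf x\in\mathbb C^d$. In real coordinates, the objective is the $\ell_p$-norm of a list of Euclidean lengths, so for $p\neq2$ it is not a real $\ell_p$-regression objective. Feng, Roosta and Woodruff [FRW21] gave a black-box reduction to the real problem that loses a factor $1+\epsilon$. We study when this loss can be avoided, and what it costs to make it small.

**Reductions by embedding.** The reduction of [FRW21] maps residuals into $\ell_p^N$ with Gaussian matrices. It spends $\mathrm{poly}(d/\epsilon)$ rows on each residual of high leverage when $p<\infty$, and $2^{\tilde O(1/\epsilon^2)}$ rows on every residual when $p=\infty$.

The limits of embeddings are known. The plane embeds isometrically in some $\ell_p^N$ exactly when $p$ is an even integer [LV93, DJP98]. For other finite $p$, the best dimension is $\Theta(\epsilon^{-1/(p+1)})$, which is the two-dimensional case of [LLW23, Li26]. For $p=\infty$ it is $\Theta(\epsilon^{-1/2})$, attained by regular polygons.

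**Auxiliary variables.** A reduction may also introduce new unknowns for the solver to minimize over. This replaces subspaces of $\ell_p^N$ by quotients of subspaces. Ben-Tal and Nemirovski [BN01] used new unknowns to approximate a disc with $O(\log(1/\epsilon))$ linear inequalities. An $\ell_p$-regression problem has no inequality constraints, and we know of no analogue of their theorem for $1<p<\infty$. The only exact examples that we know from earlier work are the even integers and, by duality, their conjugates $4/3,6/5,\dots$.

**Contributions.** We determine all $p$ that admit a lossless reduction (Theorem 1). They are $p=2$ and the rationals with even numerator outside $[3/2,3]$. For example, there is a lossless reduction for $p=3.2$, but none for $p=2.8$ or $p=3.4$. The admissible exponents are dense in $(1,3/2)\cup(3,\infty)$.

For every $p$, we give a reduction with $O(\log^6(1/\epsilon))$ rows per residual (Theorem 2). Unless $p$ is an even integer, this is exponentially smaller than any embedding. We show that $\Omega(\log(1/\epsilon))$ rows are needed for rational $p\in[3/2,3]\setminus\{2\}$, and that $\Theta(\log(1/\epsilon))$ is the right order for $p\in\{1,\infty\}$. All the reductions are deterministic and oblivious to $\mathbf A$ and $\mathbf b$.

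Our constructions factor a kernel, in the spirit of Yannakakis' theorem on extended formulations [Yan91]. They multiply kernels by tensoring, as in Krivine's bound on Grothendieck's constant [Kri79]. The interval $[3/2,3]$ also occurs in the work of Langer and Maz'ya [LM99] on fourth-order operators that are $L_p$-dissipative on nonnegative functions. Our obstruction is a finite-dimensional relative of that phenomenon.

**Notation.** Vectors and matrices are bold. We identify $\mathbb C$ with $\mathbb R^2$ and write $|\mathbf z|$ for the Euclidean length. The conjugate exponent of $p$ is $p'$, and fractions are in lowest terms. Constants $c,C>0$ may depend on $p$ and on objects already fixed.

Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ and its powers are normalized, and $\hat f(k)$ is a Fourier coefficient. For $\alpha\ge0$ we use the submultiplicative norm
$$[f]_\alpha=\sum_k(1+|k|)^\alpha|\hat f(k)|.$$
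A function is *even* if $f(-\theta)=f(\theta)$, and *antiperiodic* if $f(\theta+\pi)=-f(\theta)$. It is *rapid* if $|\hat f(k)|\le Ce^{-c|k|^{2/3}}$ for some $c,C$. A *polynomial* on $\mathbb T$ means a real trigonometric polynomial.

**Definition 1 (Lift).** Let $0\le\epsilon<1/2$. An $\epsilon$-lift of size $N$ is a matrix $\mathbf G\in\mathbb R^{N\times2}$ together with a subspace $\mathcal H\subseteq\mathbb R^N$ such that
$$\nu(\mathbf z)=\min_{\mathbf h\in\mathcal H}\|\mathbf G\mathbf z+\mathbf h\|_p$$
satisfies $|\mathbf z|\le\nu(\mathbf z)\le(1+\epsilon)|\mathbf z|$ for all $\mathbf z\in\mathbb R^2$. The least size is denoted by $N_p(\epsilon)$, and is infinite if there is no lift.

## 2 Lifts and Kernels

We first describe the reduction, and then the tools shared by our two constructions. The lemmas of this section are proved in the appendix.

### 2.1 From Lifts to Regression

> **Algorithm 1: Reduction of complex $\ell_p$-regression**
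>
> 1. **Input:** $\mathbf A$, $\mathbf b$, and an $\epsilon$-lift $(\mathbf G,\mathcal H)$ of size $N$.
> 2. Write $\mathbf A\mathbf x-\mathbf b$ in real coordinates as $\mathbf A'\mathbf x'-\mathbf b'$, with $\mathbf A'\in\mathbb R^{2n\times2d}$.
> 3. Let the columns of $\mathbf H$ be a basis of $\mathcal H$.
> 4. **Output:** $\tilde{\mathbf A}=[(\mathbf I_n\otimes\mathbf G)\mathbf A',\ \mathbf I_n\otimes\mathbf H]$ and $\tilde{\mathbf b}=(\mathbf I_n\otimes\mathbf G)\mathbf b'$.

The output has $Nn$ rows and $O(N\,\mathrm{nnz}(\mathbf A)+N^2n)$ nonzero entries. Minimizing block by block shows that, for all $\mathbf x$,
$$\|\mathbf A\mathbf x-\mathbf b\|_p\le\min_{\mathbf y}\|\tilde{\mathbf A}(\mathbf x',\mathbf y)-\tilde{\mathbf b}\|_p\le(1+\epsilon)\|\mathbf A\mathbf x-\mathbf b\|_p.\tag{1}$$

**Remark 1.** Lower bounds for lifts apply to every reduction that satisfies (1), oblivious or not. Take $n=d=1$, $\mathbf A=1$ and $\mathbf b=0$. Setting $\mathbf x=0$ shows that $\tilde{\mathbf b}$ can be absorbed into $\mathbf y$, and what remains is a lift.

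**Lemma 1.** For all $1\le p\le\infty$, we have $N_p(\epsilon)=N_{p'}(\epsilon)$.

We therefore assume $2<p<\infty$ unless stated otherwise. Put $r=1/(p-1)$ and $J(x)=|x|^{p-2}x$, applied entrywise to vectors. A vector $\mathbf u$ has least norm in $\mathbf u+\mathcal H$ exactly when $J\mathbf u\perp\mathcal H$. We will also use the standard inequality
$$|x+y|^p\ge|x|^p+pJ(x)y+c|y|^p.\tag{2}$$

### 2.2 From Kernels to Lifts

**Definition 2 (Representation).** A continuous map $\mathbf u:\mathbb T^m\to\mathbb R^N$ *represents* a kernel $K:\mathbb T^m\to\mathbb R$ with error $\eta$ if
$$|\langle\mathbf u(\theta),J\mathbf u(\theta')\rangle-K(\theta-\theta')|\le\eta\quad\text{for all }\theta,\theta'.$$
The kernel is *exact* if it has a representation with error $0$. It has *cost* $s$ if every error $\eta\in(0,1/2)$ is achieved with $N=O(\log^s(1/\eta))$.

**Lemma 2.** If $\cos t$ has a representation in $\mathbb R^N$ with error $0\le\eta\le c/N$, then there is an $O(\sqrt{N\eta})$-lift of size $N$.

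For a continuous even function $g:\mathbb T^m\to\mathbb R$, define the even kernel
$$K_g(t)=\int g(\phi+t)\,Jg(\phi)\,d\phi,\qquad\text{so that}\qquad\hat K_g(k)=\hat g(k)\,\widehat{Jg}(k).$$

**Lemma 3.**

1. Finite nonnegative combinations preserve exactness and cost. So do substitutions $t\mapsto K(k_1t,\dots,k_mt)$, uniformly in the integers $k_i$. Products preserve exactness and add costs.
2. Suppose the kernels $K_k$ are uniformly bounded and have cost $s$ uniformly. If $0\le\lambda_k\le Ce^{-ck^\sigma}$ with $\sigma>0$, then $\sum_k\lambda_kK_k$ has cost $s+1/\sigma$.
3. If $g$ and $Jg$ are polynomials, then $K_g$ is exact. If their Fourier coefficients are $O(e^{-c|k|^\sigma})$, then $K_g$ has cost $m/\sigma$.

For example, take $g=(2+\cos\theta)^r$. Then $Jg=2+\cos\theta$ and $\hat g(1)>0$, so $K_g$ is a positive multiple of
$$U(t)=C_0+\cos t$$
for some $C_0>0$. Since $g$ is analytic, $U$ has cost $1$.

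### 2.3 Factoring the Cosine

The kernel $K_{\cos}$ is a multiple of $\cos t$, but $J\cos$ is in general singular where it changes sign. We remove such singularities as follows. For a nonzero even polynomial $g$ with zero set $Z\subset\mathbb T$, let
$$g_\delta=g\,e^{-\delta\psi},\qquad\psi(\theta)=\sum_{\zeta\in Z}\sin^{-2}\frac{\theta-\zeta}{2},\qquad0<\delta\le1.$$

**Lemma 4.** The functions $g_\delta$ and $Jg_\delta$ are rapid. For every $\alpha<p+1$, we have $[K_{g_\delta}-K_g]_\alpha\to0$ as $\delta\to0$.

Write a smooth even function as $P=P_0+P_1\cos t+\tilde P$, where $\tilde P=\sum_{k\ge2}P_k\cos kt$. Call it *$(\alpha,L)$-tame* if
$$P_0>LP_1\qquad\text{and}\qquad P_1>L[\tilde P]_\alpha.$$
This condition is open in the norm $[\cdot]_\alpha$. We use it through the following immediate consequence.

**Fact 1.** Suppose $P$ is $(\alpha,L)$-tame and $|x|,|y|\le C[\tilde P]_\alpha$. If $L$ is large in terms of $C$ and $C_0$, then $P-(\tilde P+x+y\cos t)$ is a nonnegative combination of $1$ and $U$.

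**Lemma 5.** For every $\alpha<p+1$ and $L\ge1$, there are an even antiperiodic polynomial $g$, a number $\delta>0$, and a rapid $(\alpha,L)$-tame function $P$ such that
$$\cos t=K_{g_\delta}(t)\,P(2t).\tag{3}$$

## 3 Lossless Reductions

**Theorem 1.** Let $1\le p\le\infty$. Then $N_p(0)<\infty$ if and only if $p=2$, or $p$ is a rational number with even numerator and $p\notin[3/2,3]$.

The case $p=2$ is trivial. For $p\in\{1,\infty\}$ the unit ball of $\nu$ is a polygon, so there is no $0$-lift. Conjugation preserves numerators and the interval $[3/2,3]$. By Lemma 1, the theorem therefore follows from the three propositions below, all for $2<p<\infty$.

### 3.1 The Construction

**Proposition 1.** If $p>3$ is rational with even numerator, then $\cos t$ is exact. Hence $N_p(0)<\infty$.

*Proof.* Write $p-1=a/b$, where $a>b$ are odd. Then $J(s^b)=s^a$, so $K_{s^b}$ is exact for every even polynomial $s$.

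Let $\mathcal E$ be the convex cone of even polynomials that are exact kernels, and let $\mathcal O$ consist of its antiperiodic members. A bar denotes closure in $C^\infty(\mathbb T)$. Taking Fourier partial sums shows that $K_{s^b}\in\overline{\mathcal E}$ for every smooth even $s$, and that $K_{s^b}\in\overline{\mathcal O}$ if $s$ is also antiperiodic. In particular, $K_g\in\overline{\mathcal E}$ for every smooth positive even $g$. The first factor in (3) lies in $\overline{\mathcal O}$, because the real $b$-th root of $g_\delta$ is smooth.

We will show that $\cos t$ is an interior point of finite-dimensional sections of $\overline{\mathcal O}$, and then remove the closure.

**Step 1: for large $L$, every $(4,L)$-tame $P$ lies in $\overline{\mathcal E}$.** Let $g_*=(1-\cos\theta)^r$. The identity $\sin(\theta/2)\,g_*'=r\cos(\theta/2)\,g_*$ gives
$$(k+1+r)\,\hat g_*(k+1)=(k-r)\,\hat g_*(k).$$
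Hence $\hat g_*(k)\le-ck^{-1-2r}$ for $k\ge1$. For $k\ge2$ and small $\eta>0$, consider the positive function
$$g=\big(1-\cos\theta+\eta(2\pm\cos k\theta)\big)^r.$$
Since $p>3$, we have $r<1/2$, and so
$$\int|g-g_*|\le C\int_0^\pi\min(\eta^r,\eta\,\theta^{2r-2})\,d\theta\le C\eta^{r+1/2}.$$
Take $\eta$ to be a small constant times $k^{-2}$. Then $\hat g(k)\le-ck^{-1-2r}$ still holds. The function $Jg$ has only the frequencies $0,\pm1,\pm k$. Therefore
$$K_g=x+y\cos t\mp\lambda\cos kt,\qquad|x|,|y|\le C,\qquad\lambda\ge ck^{-3-2r}\ge ck^{-4}.$$

Choose the sign to match $P_k$, multiply by $|P_k|/\lambda$, and sum over $k\ge2$. The sum converges in $C^\infty$. It shows that $\tilde P+x+y\cos t\in\overline{\mathcal E}$ for some $|x|,|y|\le C[\tilde P]_4$. Fact 1 completes this step.

**Step 2: an interior point.** Since $4<p+1$, Lemma 5 gives (3) with a $(4,L)$-tame $P$. If $R$ is an even polynomial with $[R]_4$ small, then $P(1+R)$ is also tame. Thus
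$$\cos t\,(1+R(2t))\in\overline{\mathcal O}.$$
Let $\mathcal T_M$ be the span of $\cos kt$ for odd $k\le M$. Every element of $\mathcal T_M$ has the form $\cos t\,R(2t)$. So, for every $M$, the cone $\overline{\mathcal O}$ contains a neighborhood of $\cos t$ in $\mathcal T_M$.

**Step 3: exact kernels with a prescribed top term.** Choose an integer $D$ with $a(D-2)\ge bD>0$, and put
$$s=(2+\cos\theta)^{D-2}+\tau'\cos(D-1)\theta+\tau\cos D\theta.$$
The two highest Fourier coefficients of $s^b$, at $bD$ and $bD-1$, are $(\tau/2)^b$ and $b(\tau/2)^{b-1}\tau'/2$. For small nonzero $\tau,\tau'$, the coefficients of $s^a$ at these frequencies are positive, since this holds for $(2+\cos\theta)^{a(D-2)}$.

As $b$ is odd, a positive combination of the kernels $K_{s^b}$ for $\tau$ and $-\tau$ cancels the frequency $bD$. Its coefficient at $bD-1$ has the sign of $\tau'$. This gives $T_+,T_-\in\mathcal E$ of degree $D_1=bD-1$, with positive and negative top coefficients respectively. Also, $T=K_{\cos^b}\in\mathcal O$ has degree $b$ and positive top coefficient.

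Since $\gcd(2D_1,b)=1$, there is an $M$ such that every odd $k>M$ can be written as $k=2D_1k_1+bk_2$ with $k_1,k_2\ge ck$. Here $k_2$ is necessarily odd, so $T_\pm(2k_1t)T(k_2t)\in\mathcal O$. After rescaling, this kernel is
$$\pm\cos kt+R_{k,\pm},\qquad\deg R_{k,\pm}\le(1-c)k,\qquad[R_{k,\pm}]_0\le C.\tag{4}$$
Fix $\alpha$ so large that $[R_{k,\pm}]_\alpha\le(1+k)^\alpha=[\cos kt]_\alpha$ for all these $k$.

**Step 4: removing the closure.** Let $K\in\overline{\mathcal O}\cap\mathcal T_M$. Choose a polynomial $E$ with $K+E\in\mathcal O$ and $[E]_\alpha$ arbitrarily small. If $\deg E>M$, cancel its top term by adding a positive multiple of (4). This lowers the degree and does not increase $[E]_\alpha$. After finitely many steps, $E\in\mathcal T_M$.

Thus the closure of $\mathcal O\cap\mathcal T_M$ contains a neighborhood of $\cos t$ in $\mathcal T_M$. A finite-dimensional convex set contains the interior of its closure. Hence $\cos t\in\mathcal O$, and Lemma 2 applies with $\eta=0$. ∎

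### 3.2 A Parity Obstruction

For subspaces of $\ell_p$, singularities at the zeros of the coordinates are known to limit the smoothness of the norm; see [Lon20]. With auxiliary variables, coordinates can vanish to many different orders, and we must treat these orders in turn.

**Proposition 2.** If $N_p(0)<\infty$, then $p$ is rational with even numerator.

*Proof.* Fix a $0$-lift. Let $\mathbf z_\theta=(\cos\theta,\sin\theta)$, and let $\mathbf u(\theta)$ be the unique vector of least norm in $\mathbf G\mathbf z_\theta+\mathcal H$. We claim that $\mathbf u$ is analytic, and that whenever a coordinate vanishes to finite order $m$, the number $mp$ is an even integer.

The claim suffices. Some coordinate is not identically zero. It is antiperiodic, so it has a zero of odd order $m$, and then $p$ is an even integer divided by $m$.

We prove the claim near any given point, which we take to be $\theta=0$. Call $S\subseteq\{1,\dots,N\}$ *solved* if there are an analytic germ $\mathbf v(\theta)\in\mathbf G\mathbf z_\theta+\mathcal H$ and an integer $m\ge0$ such that:

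- (a) each $v_i$ with $i\in S$ has order $m_i<m$, with $m_ip\in2\mathbb Z$, and all other coordinates have order at least $m$;
- (b) $\sum_{i\in S}J(v_i)h_i=0$ for all $\mathbf h\in\mathcal H$.

The empty set is solved. Given a solved set, we will either prove the claim or find a larger solved set.

**The next order.** Let $\mathcal H_S$ consist of the vectors in $\mathcal H$ that vanish on $S$. Subtract from $\mathbf v$ its orthogonal projection onto $\mathcal H_S$, which preserves (a) and (b). Let $\bar{\mathbf v}$ denote $\mathbf v$ with its coordinates in $S$ set to zero. If $\bar{\mathbf v}\equiv0$, then (b) gives $\mathbf v=\mathbf u$, and the claim follows.

Otherwise, increase $m$ if necessary so that $\bar{\mathbf v}=\theta^m\mathbf q+O(|\theta|^{m+1})$ with $\mathbf q\ne0$. The vector $\mathbf q$ vanishes on $S$ and is orthogonal to $\mathcal H_S$, so $\mathbf q\notin\mathcal H$. By adding an element of $\theta^m\mathcal H_S$ to $\mathbf v$, replace $\mathbf q$ with the vector of least $\ell_p$-norm in $\mathbf q+\mathcal H_S$. Now $J\mathbf q\perp\mathcal H_S$, and still $\mathbf q\notin\mathcal H$.

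We have $1=\|\mathbf u\|_p\le\|\mathbf v\|_p$. Applying (2) on $S$ and using (b), we obtain
$$c\,\mathrm{dist}_p(\bar{\mathbf v},\mathcal H)^p\le1-\sum_{i\in S}|v_i|^p\le\|\bar{\mathbf v}\|_p^p.$$
Both outer terms are comparable to $|\theta|^{mp}$. The middle term is nonnegative, and it is analytic by (a). Hence $mp$ is an even integer.

**Enlarging $S$.** Let $S'=S\cup\operatorname{supp}\mathbf q$, and put $m_i=m$ for the new indices. For $i\in S'$, write $v_i=\theta^{m_i}a_i(\theta)$ and $w_i=m_i(p-2)$. Each $w_i$ is a nonnegative even integer. We seek an analytic germ $\mathbf h(\theta)\in\mathcal H$ with $\mathbf h(0)=0$ such that $\mathbf v+\theta^m\mathbf h$ satisfies (b) for $S'$.

Define functions, analytic near $(0,0)$, by
$$F_i(\theta,x)=\begin{cases}\theta^{m_i-m}\big(J(a_i+\theta^{m-m_i}x)-J(a_i)\big),&i\in S,\\ J(a_i+x),&i\in S'\setminus S.\end{cases}$$
In both cases $\partial_xF_i(0,0)=J'(a_i(0))>0$. By (b) for $S$, the equations to be solved are
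$$\sum_{i\in S'}\theta^{w_i}F_i(\theta,h_i)\,\xi_i=0\qquad\text{for all }\boldsymbol\xi\in\mathcal H.\tag{5}$$

Order $S'$ by nondecreasing $w_i$. Choose vectors $\boldsymbol\xi^j\in\mathcal H$ whose restrictions to $S'$ form an echelon basis of the restriction of $\mathcal H$. Let $\omega_j$ be the value of $w_i$ at the pivot of $\boldsymbol\xi^j$. Substitute $\mathbf h=\sum_ly_l\boldsymbol\xi^l$, and divide equation (5) for $\boldsymbol\xi^j$ by $\theta^{\omega_j}$. This gives a square analytic system in $\mathbf y$.

The system holds at $\theta=0$, $\mathbf y=0$. For a pivot in $S$, this is because $F_i(0,0)=0$ on $S$. For any other pivot, it is because $\boldsymbol\xi^j\in\mathcal H_S$ and $J\mathbf q\perp\mathcal H_S$. The Jacobian there has entries
$$\sum_{i\in S':\,w_i=\omega_j}J'(a_i(0))\,\xi^j_i\xi^l_i.$$
These vanish when $\omega_l>\omega_j$. Each diagonal block is a Gram matrix of vectors with distinct pivots, so it is positive definite. The Jacobian is thus invertible, and the analytic implicit function theorem gives $\mathbf h$. Now $\mathbf v+\theta^m\mathbf h$ and the integer $m+1$ show that $S'$ is solved.

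The process stops after at most $N$ enlargements. ∎

### 3.3 A Fourth-Order Obstruction

**Proposition 3.** Let $2<p\le3$ be rational. Every $\epsilon$-lift of size $N$ has $\epsilon\ge2^{-CN}$.

*Proof.* Let $\mathbf u(t)$ be the vector of least norm in $\mathbf G(1,t)+\mathcal H$. It is unique, and hence continuous in $t$. Put $\varphi(x)=|x|^p$ and $f(t)=\sum_i\varphi(u_i(t))$.

Consider an open interval on which the sign pattern of $\mathbf u$ is constant, and restrict all sums to its support $S$. Let $\mathcal H'$ consist of the vectors in $\mathcal H$ supported on $S$. On this interval, $\mathbf u$ differs from its affine interpolant at two points by an element of $\mathcal H'$. Also $\varphi'(\mathbf u)\perp\mathcal H'$ and $\varphi''(u_i)>0$. By the implicit function theorem, $\mathbf u$ is smooth there, and $\mathbf u''\in\mathcal H'$.

Pairing $\varphi'(\mathbf u)$ and its first two derivatives with $\mathbf u''$ gives
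$$\sum\varphi'(u_i)u_i''=0,\qquad\sum\varphi''(u_i)u_i'u_i''=0,\qquad\sum\varphi'''(u_i)(u_i')^2u_i''=-\sum\varphi''(u_i)(u_i'')^2.$$
Therefore $f''=\sum\varphi''(u_i)(u_i')^2$, then $f'''=\sum\varphi'''(u_i)(u_i')^3$, and finally
$$f''''=p(p-1)(p-2)(p-3)\sum|u_i|^{p-4}(u_i')^4-3\sum\varphi''(u_i)(u_i'')^2\le0.\tag{6}$$
In contrast, $f_0(t)=(1+t^2)^{p/2}$ has $f_0''''(0)=3p(p-2)>0$. So $f_0''''\ge c$ on some fixed interval $[0,t_0]$.

Write $p-1=a/b$. The set of $t$ with a given sign pattern $\boldsymbol\sigma\in\{0,\pm1\}^N$ is the projection of the real algebraic set
$$\{(t,\mathbf s,\mathbf y):\ s_iy_i^2=1\text{ for all }i,\quad(\sigma_is_i^b)_i\in\mathbf G(1,t)+\mathcal H,\quad(\sigma_is_i^a)_i\perp\mathcal H\}.$$
A subset of $\mathbb R^m$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{m-1}$ components [Mil64]. Thus $[0,t_0]$ is a union of $2^{O(N)}$ points and intervals of constant sign pattern.

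Inside the longest interval, take a fourth finite difference with step $\tau\ge2^{-O(N)}$. It is at most $0$ for $f$ by (6), and at least $c\tau^4$ for $f_0$. Since $|f-f_0|\le C\epsilon$, we get $\epsilon\ge c\tau^4$. ∎

This completes the proof of Theorem 1.

## 4 High-Accuracy Reductions

**Theorem 2.** For every fixed $1\le p\le\infty$, we have $N_p(\epsilon)=O(\log^6(1/\epsilon))$. For rational $p\in[3/2,3]\setminus\{2\}$, we have $N_p(\epsilon)=\Omega(\log(1/\epsilon))$. For $p\in\{1,\infty\}$, we have $N_p(\epsilon)=\Theta(\log(1/\epsilon))$.

*Proof.* The second statement is Proposition 3 with Lemma 1. For the others, it suffices to treat $2<p<\infty$ and the endpoints.

**Case 1: $2<p<\infty$.** We must represent the factor $P$ in (3). Its positive Fourier coefficients can be supplied by $U$. We will trade its negative coefficients for positive ones at the powers of an integer $M$. We then cancel those with a geometric series of dilates of one fixed kernel.

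Fix numbers $\gamma,\alpha,\beta$ with
$$r<\gamma<\min(1,3r),\qquad\gamma p+1<\alpha<\beta<p+1.$$

**Step 1: adding frequencies.** On $\mathbb T^2$, let
$$g=\big(3+\cos\theta_1+\cos\theta_2+\eta\cos(\theta_1+\theta_2)\big)^r.$$
At $\eta=0$ we have $\hat g(1,0)=\hat g(0,1)>0$, because $x^r$ is increasing. We also have $\hat g(1,1)=\int g\cos\theta_1\cos\theta_2<0$. To see this, average over the signs of the two cosines and use the strict concavity of $x^r$. Hence, for a small $\eta>0$, the kernel $K_g$ is a positive multiple of
$$\Delta(t_1,t_2)=A_0+A_1(\cos t_1+\cos t_2)-\cos(t_1+t_2),\qquad A_0,A_1>0.$$
It has cost $2$ by Lemma 3.

**Step 2: moving errors to the powers of $M$.** Fix an integer $M\ge2$. We claim that for every rapid $E=\sum_{k\ge1}E_k\cos kt$ there is a kernel of cost $7/2$ of the form
$$W[E]=E+x+\sum_{j\ge0}x_j\cos M^jt,\qquad0\le x\le C_1[E]_\beta,\qquad0\le x_j\le C_1[E]_\beta M^{-j\alpha},\tag{7}$$
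where $C_1$ does not depend on $E$.

Put $W_k=0$ if $k$ is a power of $M$, including $k=1$. For any other $k$, view its base-$M$ expansion as a list of $O(\log k)$ powers of $M$, with repetitions. Split this list into two halves, as evenly as possible, with sums $k'$ and $k''$. Define
$$\Delta_k(t)=\Delta(k't,k''t),\qquad W_k=\Delta_k+A_1(W_{k'}+W_{k''}).$$

By induction, $W_k$ is a nonnegative combination of the kernels $\Delta_l$ with $l\le k$. Also, $W_k+\cos kt$ is a nonnegative combination of $1$ and the functions $\cos M^jt$ with $M^j\le k$. The recursion has depth $O(\log\log(3k))$. So all weights in both combinations are at most $C\log^C(2k)\le Ck^{\beta-\alpha}$.

Now set
$$W[E]=\sum_{E_k>0}E_kU(kt)+\sum_{E_k<0}|E_k|W_k.$$
The bounds in (7) hold because $k^{\beta-\alpha}\le k^\beta M^{-j\alpha}$ whenever $M^j\le k$. The total weight on $U(lt)$ or on $\Delta_l$ is $O(e^{-cl^{2/3}})$. Lemma 3 therefore gives cost $2+3/2$.

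**Step 3: one large negative coefficient.** Let $g^*=\operatorname{sgn}(\cos\theta)|\cos\theta|^\gamma$. The identity $\cos\theta\,(g^*)'=-\gamma\sin\theta\,g^*$ gives
$$(k+2+\gamma)\,\hat g^*(k+2)=(\gamma-k)\,\hat g^*(k).\tag{8}$$
The function $Jg^*$ has the same form, with exponent $\gamma(p-1)\in(1,3)$. Apply (8) to both functions. It follows that $\hat K_{g^*}(1)>0$, and that for odd $k\ge3$ the coefficient $\hat K_{g^*}(k)$ is negative and of order $k^{-2-\gamma p}$. The Fourier series of $g^*$ converges absolutely.

We next pass to a polynomial while keeping these signs. Let $g_n$ minimize $\int|g|^p$ over the even polynomials of degree at most $n$ that satisfy
$$\hat g(1)=\hat g^*(1),\qquad|\hat g(k)|\le|\hat g^*(k)|\quad\text{for all }k.$$
Then $g_n$ is antiperiodic. Shrinking a coefficient with $k\ge3$ preserves the constraints, so optimality gives $\hat K_{g_n}(k)\le0$ for $k\ge3$.

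By Parseval's identity and the signs of $\hat K_{g^*}$, we have $\int(g_n-g^*)Jg^*\ge0$. The $n$-th Fourier partial sum of $g^*$ is feasible and converges uniformly. So (2) yields
$$c\int|g_n-g^*|^p\le\int|g_n|^p-\int|g^*|^p\longrightarrow0.$$
In particular, each Fourier coefficient of $K_{g_n}$ converges to that of $K_{g^*}$.

Given a large even $M$, take $g=g_n$ with $n$ sufficiently large. Then
$$K_g=\kappa\cos t-\sum_{k\ge3\text{ odd}}\mu_k\cos kt,$$
where the sum is finite, $c\le\kappa\le C$, all $\mu_k\ge0$, and $\mu_k\ge cM^{-2-\gamma p}$ for odd $3\le k\le M$. These constants do not depend on $M$.

Add $c'M^{-2-\gamma p}\Delta(kt,(M-k)t)$ for every odd $k\in[3,M-3]$. For small $c'$, the coefficients at odd $k\ge3$ remain nonpositive, and the coefficient at $M$ is at most $-cM^{-1-\gamma p}$. Since $\alpha>1+\gamma p$, we can fix $M$ so large that this is below $-4\kappa M^{-\alpha}$ and that $M^\alpha>2$. Adding finitely many dilates of $U$ with nonnegative weights, and dividing by $\kappa$, gives
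$$\text{const}+\cos t-4M^{-\alpha}\cos Mt.$$

In this combination, replace $K_g$ by $K_{g_\delta}+W[K_g-K_{g_\delta}]$. By Lemma 4 and (7), a sufficiently small $\delta$ gives a kernel of cost $7/2$ of the form
$$\Psi(t)=\text{const}+\cos t-4M^{-\alpha}\cos Mt+\sum_{j\ge0}x_j\cos M^jt,\qquad0\le x_j\le\tfrac14M^{-j\alpha}.$$

**Step 4: summing dilates.** The kernel
$$\Phi(t)=\sum_{i\ge0}(2M^{-\alpha})^i\,\Psi(M^it)$$
has cost $9/2$. Apart from a constant term, its frequencies are powers of $M$. For $j\ge1$, the coefficient of $\cos M^jt$ is
$$M^{-j\alpha}\big(2^j-4\cdot2^{j-1}+\rho_j\big),\qquad0\le\rho_j\le\tfrac14\sum_{i=0}^j2^i\le2^{j-1}.$$
It thus lies between $-(2M^{-\alpha})^j$ and $-M^{-j\alpha}$.

Let $P$ be rapid and $(\beta,L)$-tame. Consider $W[\tilde P]+C_1[\tilde P]_\beta\Phi$. In its difference from $\tilde P$, the coefficients at $M^j$ for $j\ge1$ are nonpositive and decay geometrically. Cancel them by adding nonnegative multiples of $U(M^jt)$. The result has cost $9/2$ and equals $\tilde P+x+y\cos t$, with $|x|,|y|\le C[\tilde P]_\beta$. Here $C$ does not depend on $P$. By Fact 1, $P$ has cost $9/2$ once $L$ is large.

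Apply Lemma 5 with this $L$ and the exponent $\beta$. The first factor in (3) has cost $3/2$, so $\cos t$ has cost $6$. Lemma 2 with $\eta=\epsilon^3$ proves the upper bound for all small $\epsilon$.

**Case 2: $p\in\{1,\infty\}$.** We adapt the folding construction of [BN01] so that it needs no inequalities. By Lemma 1, we may take $p=1$ for the upper bound.

Let $\phi_j=2^{-j}\pi/8$ and $\mathbf z_0=(x_0,y_0)=\mathbf z$. For auxiliary variables $s_1,\dots,s_m$, let $\mathbf z_j=(x_j,y_j)$ be the rotation of $(x_{j-1},s_j)$ by $-\phi_j$. Define
$$\nu_0(\mathbf z)=\min_{\mathbf s}\ \Big|x_m-\sum_js_j\Big|+|y_m|+\sum_j\max(|s_j|,|y_{j-1}|).$$
Since $2\max(|s|,|y|)=|s+y|+|s-y|$, the objective is the $\ell_1$-norm of $2m+2$ linear forms. Summing the inequalities
$$|\mathbf z_{j-1}|\le|\mathbf z_j|+\max(|s_j|,|y_{j-1}|)-|s_j|$$
shows that $\nu_0(\mathbf z)\ge|\mathbf z|$.

If $|\arg\mathbf z|\le\pi/8$, choose $s_j=|y_{j-1}|$. Then $|\mathbf z_j|=|\mathbf z|$, $|\arg\mathbf z_j|\le\phi_j$, and $\sum_js_j\le\frac\pi4|\mathbf z|\le x_m$. Hence
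$$\nu_0(\pm\mathbf z)\le x_m+|y_m|\le(1+\phi_m)|\mathbf z|.$$
The infimal convolution of the rotations of $\nu_0$ by $0,\pi/4,\pi/2,3\pi/4$ is therefore a $\phi_m$-lift of size $8(m+1)$.

The lower bound is the vertex count of [BN01]. For $p=\infty$, the unit ball of $\nu$ is the projection of a polytope with at most $2N$ facets, so it has at most $4^N$ vertices. A polygon within a factor $1+\epsilon$ of the disc has $\Omega(\epsilon^{-1/2})$ vertices. ∎

**Remark 2.** The lifts depend only on $p$ and $\epsilon$. Our bounds concern their size, and we do not bound the time or bit precision needed to compute them. The output of Algorithm 1 has up to $2d+Nn$ variables, but each auxiliary variable belongs to a single block. In a weighted least squares step they can all be eliminated in $O(N^3n)$ operations, which leaves a $2n\times2d$ problem.

## 5 Conclusion

Auxiliary variables make complex $\ell_p$-regression exactly reducible to real $\ell_p$-regression for a set of exponents that we have determined completely. For every other exponent, they lower the number of rows per residual from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$. We do not expect the power $6$ to be optimal, and it is open whether $O(\log(1/\epsilon))$ rows always suffice. It is also open how small the exact lifts can be, already for $p=10/3$, and whether the same classification holds for Euclidean spaces of higher dimension.

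## Appendix A: Omitted Proofs in Section 2

### A.1 Proof of Lemma 1

The dual norm of $\nu$ is
$$\nu^*(\mathbf z)=\min\{\|\mathbf w\|_{p'}:\mathbf w\in\mathcal H^\perp,\ \mathbf G^\top\mathbf w=\mathbf z\}.$$
Since $\nu$ is a norm, $\mathbf G^\top$ maps $\mathcal H^\perp$ onto $\mathbb R^2$. Take a right inverse of this map as the new matrix, and $\mathcal H^\perp\cap\ker\mathbf G^\top$ as the new subspace. This puts $\nu^*$ in the form of Definition 1. Finally, $|\mathbf z|\le(1+\epsilon)\nu^*(\mathbf z)\le(1+\epsilon)|\mathbf z|$. ∎

### A.2 Proof of Lemma 2

Let $\mathbf u$ be the representation and $\mathbf w=J\mathbf u$. Taking $\theta=\theta'$ shows that $\|\mathbf u\|_p,\|\mathbf w\|_{p'}\le1+\eta$. Let $\mathbf G$ have columns $\mathbf u(0)$ and $\mathbf u(\pi/2)$. With $\mathbf z_\theta=(\cos\theta,\sin\theta)$, put $\mathbf v(\theta)=\mathbf u(\theta)-\mathbf G\mathbf z_\theta$. Then
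$$|\langle\mathbf G\mathbf z_\theta,\mathbf w(\theta')\rangle-\cos(\theta-\theta')|\le2\eta,\qquad|\langle\mathbf v(\theta),\mathbf w(\theta')\rangle|\le3\eta.$$

Let $B$ be the convex hull of the vectors $\pm\mathbf v(\theta)$. By John's theorem, there is a centered ellipsoid $B_0$ in its span with $B_0\subseteq B\subseteq\sqrt NB_0$. Let $\mathcal H$ be spanned by the semi-axes of $B_0$ of length greater than $\sqrt\eta$. Each $\mathbf v(\theta)$ is within Euclidean distance $\sqrt{N\eta}$ of $\mathcal H$. Since $p>2$, this gives $\nu(\mathbf z_\theta)\le1+\eta+\sqrt{N\eta}$.

For $\mathbf h\in\mathcal H$, the choice of axes gives
$$|\langle\mathbf h,\mathbf w(\theta)\rangle|\le3\sqrt\eta\,\|\mathbf h\|_2\le3\sqrt{N\eta}\,\|\mathbf h\|_p.$$
The minimizer in the definition of $\nu(\mathbf z_\theta)$ has $\|\mathbf h\|_p\le2\|\mathbf G\mathbf z_\theta\|_p\le8$. By Hölder's inequality,
$$(1+\eta)\,\nu(\mathbf z_\theta)\ge\langle\mathbf G\mathbf z_\theta+\mathbf h,\mathbf w(\theta)\rangle\ge1-2\eta-24\sqrt{N\eta}.$$
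Rescaling $\mathbf G$ completes the proof. ∎

### A.3 Proof of Lemma 3

For part 1, multiply $\mathbf u$ by $\lambda^{1/p}$ to scale its kernel by $\lambda$. Concatenate representations to add kernels, and precompose to substitute. Tensor representations to multiply kernels, using $J(xy)=J(x)J(y)$.

For part 2, keep the first $O(\log^{1/\sigma}(1/\eta))$ terms, and represent each $K_k$ with error $c\eta$.

For part 3, let $\mathbf u(\theta)$ have the coordinates $n^{-m/p}g(\theta+2\pi j/n)$ for $j\in(\mathbb Z/n\mathbb Z)^m$. Then
$$\langle\mathbf u(\theta),J\mathbf u(\theta')\rangle=\sum_{k+l\in n\mathbb Z^m}\hat g(k)\,\widehat{Jg}(l)\,e^{i(k\cdot\theta+l\cdot\theta')}.$$
The terms with $k+l=0$ sum to $K_g(\theta-\theta')$. Every other term has $\max(|k|,|l|)\ge n/2$. For polynomials, these terms vanish when $n$ is large. Under the decay assumption, their sum is $O(e^{-cn^\sigma})$. ∎

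### A.4 Proof of Lemma 4

If $Z$ is empty, then $g_\delta=g$ and both functions are analytic. Otherwise, consider an arc between consecutive zeros. On it, $g_\delta$ and $Jg_\delta$ equal $\pm|g|^se^{-s\delta\psi}$, with $s=1$ and $s=p-1$ respectively.

Take a thin rhombus in $\mathbb C$ whose long diagonal is this arc, and let $x$ denote the distance to the nearer endpoint. If the rhombus is thin enough, then $g$ has no zeros in it other than the endpoints, $|g|\le Cx$, and $\operatorname{Re}\psi\ge c/x^2$. The function therefore extends holomorphically, with modulus at most $Cx^se^{-c\delta/x^2}$.

For $k\neq0$, move the Fourier integral to the two sides of the rhombus on which $|e^{-ik\theta}|\le e^{-c|k|x}$. The contribution of the arc is at most
$$C\int_0^\infty x^se^{-c\delta/x^2-c|k|x}\,dx\le C|k|^{-1-s}e^{-c\delta^{1/3}|k|^{2/3}},$$
with constants independent of $\delta$. So both functions are rapid, and $|\hat K_{g_\delta}(k)|\le C|k|^{-p-2}$ uniformly in $\delta$. Each coefficient converges as $\delta\to0$. Dominated convergence gives the second statement. ∎

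### A.5 Proof of Lemma 5

Recurrence (8) holds for every positive exponent. With exponent $p-1$, it gives
$$\widehat{J\cos}(3)=\frac{p-2}{p+2}\,\widehat{J\cos}(1)>0.$$
Let $g=\cos\theta-\tau\cos3\theta$ with $\tau>0$ small. Its zero set is $Z=\{\pm\pi/2\}$. Its kernel has only the frequencies $\pm1$ and $\pm3$, with a positive and a negative coefficient respectively. Therefore
$$K_g(t)=\kappa\cos t\,(1-\mu\cos2t),$$
where $\kappa,\mu>0$, and $\mu\to0$ as $\tau\to0$. In the norm $[\cdot]_\alpha$,
$$(1-\mu\cos t)^{-1}=1+\mu\cos t+O(\mu^2).$$
Fix $\tau$ so small that this function is $(\alpha,L)$-tame and $[\mu\cos t]_\alpha<1$.

The kernel $K_{g_\delta}$ is rapid, even and antiperiodic. The quotient $\cos((2j+1)t)/\cos t$ is an even $\pi$-periodic polynomial of degree $2j$, with Fourier coefficients bounded by $1$. Hence
$$K_{g_\delta}(t)=\kappa\cos t\,(1-R_\delta(2t))$$
for a rapid even function $R_\delta$. We claim that $[R_\delta-\mu\cos t]_\alpha\to0$ as $\delta\to0$.

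First, $K_{g_\delta}\to K_g$ with all derivatives near any $t_0\notin\{0,\pi\}$. Indeed, $Z$ and $Z-t_0$ are disjoint. Use a smooth partition of unity to split the integral defining $K_{g_\delta}(t)$ into a part supported away from $Z-t_0$ and a part supported away from $Z$. In the first part, differentiate $g_\delta(\phi+t)$. In the second, substitute $\phi\mapsto\phi-t$ and differentiate the other factors. In both parts, the differentiated factors are evaluated away from $Z$, where they converge with all derivatives.

Now take a smooth $\chi$ that equals $1$ near $\pm\pi/2$ and $0$ near $0$ and $\pi$. By the previous paragraph, $\chi\,(K_{g_\delta}-K_g)/\cos t\to0$ in $C^\infty$. The function $(1-\chi)/\cos t$ is smooth, so its product with $K_{g_\delta}-K_g$ tends to $0$ in $[\cdot]_\alpha$ by Lemma 4. This proves the claim.

For small $\delta$, the function $P=\kappa^{-1}(1-R_\delta)^{-1}$ is therefore tame and satisfies (3). It remains to show that $P$ is rapid. Since $R_\delta$ is rapid and $[R_\delta]_0<1$, we have
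$$\sum_ke^{c|k|^{2/3}}|\hat R_\delta(k)|<1$$
for a small enough $c>0$. This weighted norm is submultiplicative, so the Neumann series for $P$ converges in it. ∎
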